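\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newcommand{\rr}{\mathbb R}
\newcommand{\ex}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\op}{\mathcal L}
\newcommand{\e}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exm}[thm]{Example}

\title{On the Vanishing Discount Limit in Singular Harvesting Problems: Sharp Rates for One and Two Species, and No Rate for Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the optimal harvesting of $n$ interacting species by singular control. Prices are constant, the per-capita growth rates are Lipschitz and self-limiting, and the environmental noise has a constant nondegenerate covariance, without regime switching. No persistence or ergodicity is assumed. As the discount rate $r$ tends to zero, the scaled value $rV_r$ converges to a constant $\rho$. We determine the worst-case order of the error for every $n$. It is $\sqrt r$ for one species and $1/\log(1/r)$ for two. For three or more species there is no rate: even with smooth coefficients, the error can exceed any prescribed function tending to zero along a sequence of discount rates. We also exhibit two mutualists for which an arbitrarily small increase in mortality takes $\rho$ from a positive value to zero.
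\end{abstract}

\section{Introduction}

Consider $n$ interacting populations whose sizes evolve in the orthant $S=(0,\infty)^n$ according to
\begin{equation}\label{dyn}
dX_i(t)=X_i(t)\big[(g_i(X(t))+\tfrac12\Sigma_{ii})\,dt+dB_i(t)\big]-dZ_i(t),\qquad X(0-)=x\in S.
\end{equation}
Here $B$ is a Brownian motion with covariance matrix $\Sigma$, and the nondecreasing process $Z_i$ is the cumulative harvest of species $i$. Given prices $f_i>0$ and a discount rate $r>0$, the value of the ecosystem is
\begin{equation}\label{value}
V_r(x)=\sup_Z\ \ex\int_{[0,\infty)}e^{-rt}f\cdot dZ(t).
\end{equation}
This is the state-constrained singular control problem of Song and Zhu \cite{SZ}, with one regime, constant prices, and coefficients of Kolmogorov type. At the end of their paper they ask how the suitably scaled value behaves as $r\to0$. In practical terms, one wants to know how small the discount rate must be before discounted income reflects what the ecosystem can sustain.

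For one species the subject is well developed. The discounted problem is treated in \cite{AS,SSZ}, the long-run average problem in \cite{AH,HNUW}, and the Abelian limit connecting them in \cite{LLZ,Bar}. For several species there are results on the discounted problem and its numerical solution \cite{SZ,HTPY}, and on long-run harvesting of a persistent predator--prey system \cite{NY}. See also \cite{CCF} for a class of multi-dimensional ergodic singular control problems. We know of no earlier rate of convergence that holds for a general class of interacting species. The difficulty is that the controlled process need not be recurrent. It may approach the boundary of $S$ on its own, and the harvester may find it profitable to send it there.

We assume that $\Sigma$ is positive definite, that $g$ is Lipschitz, and that $g_i(x)\le\kappa_0-\kappa_1x_i$ for some $\kappa_0,\kappa_1>0$. A short argument then shows that $rV_r(x)$ tends to a constant $\rho$, with $rV_r(x)-\rho\ge-Cr$. Our main result identifies the worst possible error from above.
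\begin{itemize}
\item For $n=1$, every such model satisfies $rV_r(x)-\rho=O(\sqrt r)$, and this order is attained (Theorem \ref{thm1}).
\item For $n=2$, every such model satisfies $rV_r(x)-\rho=O(1/\log(1/r))$, and an explicit pair of mutualists attains this order (Theorem \ref{thm2}).
\item For $n\ge3$ and any positive function $\omega(r)\to0$, some such model with $C^\infty$ coefficients has $\limsup_{r\to0}(rV_r(x)-\rho)/\omega(r)=\infty$ (Theorem \ref{thm3}).
\end{itemize}
The constants depend on the model. The first statement is elementary, and the other two are the substance of the paper. By comparison, the error in a finite Markov decision process is always $O(r)$ \cite{Bl}. The two-species analysis also shows that nondegenerate noise does not make $\rho$ a continuous function of the growth rates (Remark \ref{rem-jump}).

The slowest two-species models are those in which both species have zero growth rate when rare. The logarithms of the populations then resemble a driftless reflected Brownian motion in a quadrant, whose reflection directions the harvester can influence. For uncontrolled processes of this kind the critical geometry goes back to Varadhan and Williams \cite{VW}. The use of quadratic forms to separate positive from null recurrence is due to Fayolle, Malyshev and Menshikov \cite{FMM}; see also the passage-time estimates of \cite{La,AIM}. We borrow that idea and construct quadratic test functions that work under all harvesting strategies. The other two-species models are sorted by a controlled version of the invasion rates of \cite{HN}. When rare species can be brought back quickly, we cut the state space at a well-chosen one of about $\log(1/r)$ scales, which again gives the logarithmic rate. With three species, the harvester can use the third to alter the effective covariance of a critical pair. Arbitrarily small changes of the coefficients decide whether this option is free or costly, and the classical Baire category argument then excludes every rate.

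Section \ref{sec-form} sets up the problem. Section \ref{sec-pre} proves that the limit exists and develops the one-dimensional tools. Two species are treated in Section \ref{sec-two}, and three or more in Section \ref{sec-three}. Section \ref{sec-end} lists some questions left open.

We use the following notation. We write $x_i=e^{y_i}$ and regard every function as a function of either $x$ or $y$. \emph{Derivatives are always taken with respect to $y$}, whereas Lipschitz continuity and smoothness of $g$ refer to $x\in\bar S$. We put $|x|=\sum_ix_i$, and $I_A$ denotes the indicator of $A$. The letters $C$ and $c$ stand for positive constants that may change from line to line. They may depend on the model and on the initial state, but not on the strategy or on the parameters $r$, $t$ and $D$.

\section{Formulation}\label{sec-form}

The following assumption is in force throughout.
\begin{itemize}
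\item[(A)] The matrix $\Sigma$ is positive definite, the map $g:\bar S\to\rr^n$ is Lipschitz, and there are $\kappa_0,\kappa_1>0$ such that $g_i(x)\le\kappa_0-\kappa_1x_i$ for all $x$ and $i$.
\end{itemize}
It covers competitive Lotka--Volterra systems, self-limited predator--prey systems with Beddington--DeAngelis response, and self-limited mutualists with saturating benefits.

A \emph{strategy} is a nondecreasing c\`adl\`ag process $Z$ with $Z(0-)=0$, adapted to the augmented filtration $(\mathcal F_t)$ of $B$, under which $X$ stays in $S$. The process $Y=\log X$ satisfies
\begin{equation}\label{log}
dY=g(X)\,dt+dB-dU,
\end{equation}
where $U$ is adapted, nondecreasing and c\`adl\`ag. By (A), $e^{\kappa_0t+B_i(t)}/X_i(t)$ increases at rate at least $\kappa_1e^{\kappa_0t+B_i(t)}$. Hence, under every strategy,
\begin{equation}\label{env}
X_i(t)\le\Xi_i(t):=\frac{e^{\kappa_0t+B_i(t)}}{x_i^{-1}+\kappa_1\int_0^te^{\kappa_0s+B_i(s)}ds},
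\qquad \sup_{t\ge0}\ex\,\Xi_i(t)^k<\infty\quad\text{for all }k\ge1.
\end{equation}
For the moment bound at $t\ge1$, keep only the integral over $[t-1,t]$ in the denominator. In particular \eqref{log} does not explode, and every adapted nondecreasing c\`adl\`ag $U$ defines a strategy. To \emph{reflect $Y_i$ at $b$} means to use the least $U_i$ that keeps $Y_i\le b$.

Put $\pi(x)=\sum_if_ix_i(g_i(x)+\frac12\Sigma_{ii})$, which is bounded above. It\^o's formula for $f\cdot X$ and \eqref{env} give
\begin{equation}\label{balance}
\ex f\cdot Z(t)=\ex\int_0^t\pi(X)\,ds+O(1),\qquad V_r(x)=u_r(x)+O(1),
\end{equation}
where
\[
u_r(x)=\sup_Z\ex\int_0^\infty e^{-rt}\pi(X(t))\,dt=\sup_Z\ r\int_0^\infty e^{-rt}\,\ex\int_0^t\pi(X)\,ds\,dt .
\]
By the last expression, a bound $\ex\int_0^t\pi\,ds\le\rho t+C\sqrt t$ valid for all strategies implies $rV_r\le\rho+C\sqrt r$ for small $r$. Likewise, the bound $\rho t+Ct/\log t$ for large $t$ implies $rV_r\le\rho+C/\log(1/r)$.

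The uncontrolled generator is $\op=\frac12\sum_{i,j}\Sigma_{ij}\partial_i\partial_j+\sum_ig_i\partial_i$. If $F$ is nondecreasing in each coordinate, harvesting can only decrease $F(Y)$. So for bounded stopping times $\sigma\le\tau$,
\begin{equation}\label{ito}
\ex F(Y(\tau))\le\ex F(Y(\sigma))+\ex\int_\sigma^\tau\op F(Y)\,ds,
\end{equation}
and the reverse inequality holds if $F$ is nonincreasing. For a particular strategy, it is enough that the harvest actually made does not increase $F$.

Our test functions are built by smooth operations and composition from functions of one variable with locally Lipschitz derivative. The Meyer--It\^o formula applies to them. Inequalities that hold for almost every $y_i$ suffice, since $Y_i$ spends no time in a null set. Whenever we use \eqref{ito}, either $\nabla F$ is bounded by a polynomial in $x$, so that the stochastic integral is a martingale, or $F$ is bounded below and $\op F$ is bounded above, so that localization and Fatou's lemma apply.

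\section{Some Preliminary Results}\label{sec-pre}

An initial harvest shows that $u_r$ is nondecreasing in $x$; compare \cite[Proposition 3.2]{SZ}. Taking $U_i(t)=k(1+t)$ and letting $k\to\infty$ shows that $u_r\ge0$. Set $M_r=\sup_xu_r(x)$, so that $0\le M_r\le C/r$.

\begin{prop}\label{prop-limit}
As $r\downarrow0$, $rM_r$ decreases to a limit $\rho\ge0$. For each $x\in S$ there is a constant $C_x$, depending only on $x,f,\Sigma,\kappa_0,\kappa_1$, such that $M_r-C_x\le u_r(x)\le M_r$. Consequently $rV_r(x)\to\rho$ and $rV_r(x)\ge\rho-Cr$.
\end{prop}

\begin{proof}
Freezing the Brownian path up to a finite stopping time $\tau$ shows that, under any strategy,
\begin{equation}\label{cond}
\ex\Big[\int_0^\infty e^{-rs}\pi(X(\tau+s))\,ds\,\Big|\,\mathcal F_\tau\Big]\le u_r(X(\tau))\le M_r .
\end{equation}
For $0<r'<r$ we have $e^{-r't}=e^{-rt}+(r-r')\int_0^te^{-r's}e^{-r(t-s)}ds$. Together with \eqref{cond}, this gives $M_{r'}\le M_r+(r-r')M_r/r'$, that is, $r'M_{r'}\le rM_r$.

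Dropping $x_i^{-1}$ in \eqref{env} gives a bound on $X(1)$ that is independent of the initial state and the strategy. Since $\Sigma$ is nondegenerate, this bound lies below any given $x\in S$ with some probability $\delta>0$: consider paths of $B$ whose coordinates all fall steeply just before time $1$. Now \eqref{cond} with $\tau=1$ yields $M_r\le C+\delta u_r(x)+(1-\delta)M_r$. Take $C_x=C/\delta$.
\end{proof}

We next look at a single species in the absence of the others. With $e_i$ the $i$th unit vector, define
\[
\lambda_i=g_i(0),\qquad\gamma_i(y)=g_i(e^ye_i),\qquad\pi_i(y)=\pi(e^ye_i),\qquad
\op_ik=\tfrac12\Sigma_{ii}k''+\gamma_ik',
\]
\[
p_i(y)=\exp\Big\{\frac2{\Sigma_{ii}}\Big(\lambda_iy+\int_{-\infty}^y(\gamma_i(z)-\lambda_i)\,dz\Big)\Big\},\qquad
m_i(dy)=\frac2{\Sigma_{ii}}p_i(y)\,dy .
\]
Thus $m_i$ is the speed measure and $\op_ik=\Sigma_{ii}(p_ik')'/(2p_i)$. The next two lemmas are versions of the usual scale and speed computations; compare \cite{AS,AH}. In them $x=e^y$ is a scalar.

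\begin{lem}\label{lem-Gamma}
Let $\phi$ be continuous on $\rr$, with $-C(1+x^2)\le\phi\le C(1+x)$. Suppose that $\phi=\phi_0+O(\sqrt x)$ as $x\to0$, where $\phi_0\le0$. If $\lambda_i>0$, suppose also that $\int_{-\infty}^b\phi\,dm_i\le0$ for all $b$. Let $\Gamma_i\phi$ be a primitive of
\[
q(y)=\frac1{p_i(y)}\sup_{b\ge y}\int_y^b\phi\,dm_i .
\]
\begin{itemize}
\item[\rm(a)] The function $q$ is nonnegative, bounded and locally Lipschitz. Almost everywhere, $\op_i\Gamma_i\phi=-\phi I_{\{q>0\}}\le-\phi$.
\item[\rm(b)] If $\phi$ is bounded above, then $q=O(1/x)$ as $x\to\infty$, so $\Gamma_i\phi$ is bounded above. If $\phi\le0$ for large $x$, then $q=0$ for large $x$.
\item[\rm(c)] As $x\to0$, we have $q=O(x^c)$ if $\lambda_i<0$, and also if $\lambda_i>0$ and $\phi_0=0$. If $\lambda_i=\phi_0=0$, then $q=\sup_b\int_{-\infty}^b\phi\,dm_i+O(\sqrt x)$.
\item[\rm(d)] Let $\phi$ be bounded above and $D\ge1$. Let $\iota_D$ equal $0$ on $(-\infty,-D]$, equal $1$ on $[-D/2,\infty)$, and be affine in between. Then $\Gamma_i^D\phi(y):=\int_{-\infty}^y\iota_Dq\,dz$ satisfies
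\[
0\le\Gamma^D_i\phi\le CD,\qquad\op_i\Gamma_i^D\phi\le-\iota_D\phi+C/D .
\]
\end{itemize}
\end{lem}

\begin{proof}
For large $y$ and $z\ge y$, (A) gives $p_i(z)/p_i(y)\le\exp\{-c(e^z-e^y)\}$. This proves (b), and it shows that $q$ is finite and is bounded near $+\infty$.

The function $p_iq$ is locally Lipschitz. On $\{q>0\}$ its derivative is $-2\phi p_i/\Sigma_{ii}$. On $\{q=0\}$ its derivative vanishes almost everywhere, and $\phi\le0$ there. This gives the equation in (a).

Near $-\infty$, $p_i(y)$ is comparable to $e^{2\lambda_iy/\Sigma_{ii}}$. If $\lambda_i>0$, the hypothesis gives
\[
q(y)\le-\frac1{p_i(y)}\int_{-\infty}^y\phi\,dm_i\le C(|\phi_0|+\sqrt x).
\]
If $\lambda_i\le0$, we use $q(y)\le p_i(y)^{-1}\int_y^\infty\phi^+dm_i$ and $\phi^+=O(\sqrt x)$. The right side is bounded for $\lambda_i=0$ and is $O(x^c)$ for $\lambda_i<0$. If $\lambda_i=\phi_0=0$, then $p_i=1+O(x)$ and $\int_{-\infty}^y|\phi|\,dm_i=O(\sqrt x)$. This completes (a) and (c). Part (d) follows from (a), (b) and $0\le\iota_D'\le2/D$.
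\end{proof}

Define the single-species yields by
\[
\rho_i=\sup_b\frac{\int_{-\infty}^b\pi_i\,dm_i}{m_i(-\infty,b]}\quad\text{if }\lambda_i>0,\qquad\rho_i=0\quad\text{if }\lambda_i\le0 .
\]
Letting $b\to-\infty$ shows that $\rho_i\ge0$. Lemma \ref{lem-Gamma} therefore applies to $\phi=\pi_i-\rho_i$.

\begin{lem}\label{lem-Poisson}
{\rm(a)} Let $\lambda_i>0$ and $b\in\rr$. Let $\phi$ be continuous on $(-\infty,b]$, with a finite negative limit at $-\infty$ and $\int_{-\infty}^b\phi\,dm_i=0$. Then there is a function $k\ge0$ on $(-\infty,b]$, with bounded derivative, such that $\op_ik=\phi$ and $k'(b)=0$.

{\rm(b)} We have $\rho\ge\rho_i$ for every $i$.
\end{lem}

\begin{proof}
(a) Take $k'=p_i^{-1}\int_{-\infty}^y\phi\,dm_i$. It tends to $\phi(-\infty)/\lambda_i<0$ as $y\to-\infty$, so $k$ is bounded below.

(b) We may assume $\rho_i>0$. Choose $b$ for which the quotient $\bar\pi$ in the definition of $\rho_i$ is positive, and apply (a) to $\pi_i-\bar\pi$. Reflect $Y_i$ at $b$. Harvest the other species at a constant per-capita rate so high that their second moments decay exponentially. Since $|\op k-\op_ik|+|\pi-\pi_i|\le C(1+|x|)\sum_{j\ne i}x_j$, inequality \eqref{ito} for $k$ gives $\ex\int_0^t\pi\,ds\ge\bar\pi t-C$. Hence $\rho\ge\bar\pi$.
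\end{proof}

These tools already settle the case of one species.

\begin{thm}\label{thm1}
Let $n=1$ and assume {\rm(A)}. Then $\rho=\rho_1$, and $-Cr\le rV_r(x)-\rho\le C\sqrt r$ for small $r$. For $g(x)=-(x-1)^+$ we have $\rho=0$ and $rV_r(x)\ge c\sqrt r$ for small $r$.
\end{thm}

\begin{proof}
The function $h=\Gamma_1^D(\pi_1-\rho_1)$ is nondecreasing, with $0\le h\le CD$ and $\op h+\pi\le\rho_1+C/D$. Taking $D=\sqrt t$ in \eqref{ito} gives
\begin{equation}\label{one}
\ex\int_0^t\pi\,ds\le\rho_1t+C\sqrt t .
\end{equation}
With Proposition \ref{prop-limit} and Lemma \ref{lem-Poisson}(b), this proves the first assertion. In the example we may assume $x\le1$. Reflect $Y$ at $0$ and put $\gamma=\sqrt{2r/\Sigma_{11}}$. It\^o's formula for $e^{-rt}X^\gamma$ gives $\ex\int e^{-rt}dZ=x^\gamma/\gamma$.
\end{proof}

For two species we measure rarity by the \emph{depth}
\[
d=d(y)=\max\{0,-y_1,-y_2\}.
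\]
The last lemma of this section says that at large depth the harvester can do little better than with one species.

\begin{lem}\label{lem-face}
Let $n=2$ and $D\ge1$. There is a nondecreasing function $h$, with bounded gradient and $0\le h\le CD$, such that
\[
\op h+\pi\le\max(\rho_1,\rho_2)+C(1+|x|)/D+CI_{\{d\le D\}} .
\]
If $\rho_1=\rho_2=0$, the last term may be replaced by $C|x|I_{\{d\le D\}}$.
\end{lem}

\begin{proof}
Let $h=h_1(y_1)+h_2(y_2)$, where $h_i=\Gamma_i^D(\pi_i-\rho_i)$. Since $g$ is Lipschitz,
\[
\op h+\pi\le\iota_D(y_1)\rho_1+\iota_D(y_2)\rho_2+C/D+C\big(\iota_D(y_1)x_2+\iota_D(y_2)x_1+x_1x_2\big).
\]
If $y_2<-D$, then $\iota_D(y_2)=0$ and $x_2\le e^{-D}$, and the claim follows. The case $y_1<-D$ is symmetric. Moreover $\op h+\pi\le C$ everywhere, because $0\le h_i'\le C$ and $h_i''$, $g_i$, $\pi$ are bounded above. This bound and the displayed one give both claims on $\{d\le D\}$.
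\end{proof}

\section{Rate of Convergence: Two Species}\label{sec-two}

In this section $n=2$ and $\{i,j\}=\{1,2\}$. Let
\[
\beta_i(y_i)=g_j(x_ie_i)
\]
be the growth rate that species $i$ offers to the other species when the latter is rare. When $\lambda_1=\lambda_2=0$, define
\begin{equation}\label{Delta}
a_i=\sup_b\int_{-\infty}^b\beta_i\,dm_i\ge0,\qquad
\Delta=a_1\Sigma_{11}+2a_1a_2\Sigma_{12}+a_2\Sigma_{22}.
\end{equation}
The number $a_i$ measures the greatest help that species $i$ can give to species $j$. Note that
\begin{equation}\label{amgm}
\Delta\ge2\sqrt{a_1a_2}\,\big(\sqrt{\Sigma_{11}\Sigma_{22}}-\sqrt{a_1a_2}\,|\Sigma_{12}|\big)>0\qquad\text{if }0<a_1a_2\le1 .
\end{equation}
The following example shows that $\Delta$ can have either sign. It is also the base of the construction in Section \ref{sec-three}.

\begin{exm}\label{exm}
For $a>0$ and $\lambda\in\rr$, consider two mutualists with
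\[
g_i(x)=\lambda-x_i+a(1-e^{-x_j}),\qquad\Sigma=\begin{pmatrix}2&-1\\-1&2\end{pmatrix}.
\]
When $\lambda=0$ we have $p_i=e^{-x_i}$, and so
\[
a_1=a_2=a\int_0^\infty\frac{e^{-z}-e^{-2z}}z\,dz=a\log2,\qquad\Delta=2a_1(2-a_1).
\]
Thus $\Delta=0$ for $a=2/\log2$, and $\Delta<0$ for larger $a$. \hfill$\Box$
\end{exm}

\begin{thm}\label{thm2}
Let $n=2$ and assume {\rm(A)}. For each $x\in S$ and all small $r$,
\[
-Cr\le rV_r(x)-\rho\le\frac C{\log(1/r)} .
\]
If $\lambda_1=\lambda_2=0$, then $\rho>0$ exactly when $\Delta<0$. If in addition $\Delta=0$ and $a_1a_2>0$, then $\rho=0$ and $rV_r(x)\ge c/\log(1/r)$ for all small $r$.
\end{thm}

Every model falls into one of four cases.
\begin{itemize}
\item[(I)] For some $i$ and some $b\in\rr$, we have $\lambda_i>0$ and $\int_{-\infty}^b\beta_i\,dm_i>0$.
\item[(II)] $\lambda_1=\lambda_2=0$ and $\Delta<0$.
\item[(III)] $\lambda_1=\lambda_2=0$ and $\Delta\ge0$.
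\item[(IV)] Condition (I) fails and $(\lambda_1,\lambda_2)\ne(0,0)$.
\end{itemize}
Proposition \ref{prop-rec} gives the upper bound in cases (I) and (II), and Proposition \ref{prop-nonrec} gives it in cases (III) and (IV). Propositions \ref{prop-limit} and \ref{prop-lower} give the lower bounds. Together they prove the theorem.

We start with the test functions for $\lambda_1=\lambda_2=0$. It is convenient to be able to enlarge the $a_i$. Replacing $\beta_i$ in \eqref{Delta} by $\hat\beta_i=\beta_i+s_i(x_i\wedge1)$, with $s_i\ge0$, gives a number that is continuous and unbounded as a function of $s_i$. It can therefore be given any value in $[a_i,\infty)$. In the next lemma $a_1,a_2$ and $\Delta$ are computed from $\hat\beta_1,\hat\beta_2$.

\begin{lem}\label{lem-quad}
Let $\lambda_1=\lambda_2=0$ and $a_1a_2>1$. There are functions $F^\pm$ and a compact set $K\subset\rr^2$, in the $y$-coordinates, with the following properties.
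\begin{itemize}
\item[\rm(a)] $cd^2-C(1+|x|)\le F^-\le C(1+d)^2$ and $1\le F^+\le C(1+d)^2+C|x|$. Also,
\[
cd-C(1+|x|)\le|\nabla F^\pm|\le C(1+d+|x|).
\]
\item[\rm(b)] $\partial_iF^-<0$ for $i=1,2$, and $\op F^-\ge\Delta+|x|-CI_K$.
\item[\rm(c)] Suppose $s_1=s_2=0$, and let $b_i\in(-\infty,\infty]$ attain the supremum in \eqref{Delta}. Then $\op F^+\le\Delta+CI_K$ on $\{y_1\le b_1,\ y_2\le b_2\}$, and $\partial_iF^+\ge0$ where $y_i=b_i$.
\end{itemize}
\end{lem}

\begin{proof}
Errors will be measured by
\[
E=\sqrt{x_1}+\sqrt{x_2}+|x|,\qquad R=\sqrt{x_1x_2}\,(1+\sqrt{|x|}).
\]

{\em Step 1.} By Lemma \ref{lem-Gamma}(b) we can choose a constant so that $\psi_i=\text{const}-\Gamma_i\hat\beta_i\ge1$. Then $\psi_i$ is nonincreasing and comparable to $1+\max(0,-y_i)$. Moreover,
\[
\psi_i'=-a_i+O(\sqrt{x_i}\wedge1),\qquad\op_i\psi_i=\beta_i+\delta_i,\quad\text{where }0\le\delta_i\le Cx_i .
\]
Let also $\chi_i=\Gamma_i(\sqrt{x_i}+x_i)$. Then $\chi_i'>0$, $\op_i\chi_i=-\sqrt{x_i}-x_i$, and $\chi_i'=\mu_i+O(\sqrt{x_i}\wedge1)$ for a constant $\mu_i$.

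Since $g$ is Lipschitz and $g(0)=0$, we have $g_i=\gamma_i+\beta_j+O(x_1\wedge x_2)$. So any function $k(y_i)$ with $k'=\mu+O(\sqrt{x_i}\wedge1)$ satisfies
\begin{equation}\label{cross}
\op k=\op_ik+\mu\beta_j+O\big(x_1\wedge x_2+(\sqrt{x_i}\wedge1)x_j\big).
\end{equation}
The error here is $O(R)$.

{\em Step 2.} Put
\[
Q=\psi_1^2/a_1+2\psi_1\psi_2+\psi_2^2/a_2,
\]
which is comparable to $(1+d)^2$. We compute
\begin{equation}\label{LQ}
\begin{aligned}
\op Q={}&2\psi_2\big(\op\psi_1+\op\psi_2/a_2\big)+2\psi_1\big(\op\psi_2+\op\psi_1/a_1\big)\\
&+\Sigma_{11}(\psi_1')^2/a_1+2\Sigma_{12}\psi_1'\psi_2'+\Sigma_{22}(\psi_2')^2/a_2 .
\end{aligned}
\end{equation}
The second line is $\Delta+O(E)$. By \eqref{cross},
\[
\op\psi_i+\op\psi_j/a_j=\delta_i+O\big(x_j+(\sqrt{x_j}\wedge1)x_i\big),
\]
and this error, multiplied by $\psi_j$, is $O(E)$. Hence for some $C_0$,
\[
|\op Q-\Delta-2\psi_2\delta_1-2\psi_1\delta_2|\le C_0E .
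\]

{\em Step 3.} We absorb the error $E$ with a function of linear growth. As $a_1a_2\ne1$, there are constants $c_1,c_2$ with $c_i-a_jc_j+\mu_j=0$ for $i=1,2$. Let
\[
G=\chi_1+\chi_2+c_1\psi_1+c_2\psi_2 .
\]
In $\op G$ the terms containing $\beta_1$ and $\beta_2$ cancel, by \eqref{cross}. Thus
\begin{equation}\label{LG}
\op G=-E+c_1\delta_1+c_2\delta_2+O(R).
\end{equation}
Next, (A) gives $\op\sqrt{x_1x_2}\le\sqrt{x_1x_2}\,(C-c|x|)$. So for any constants $C_1$ and $N'>0$ there are a constant $C_2$ and a compact set $K$ such that
\begin{equation}\label{absorb}
C_1R+N'\op\sqrt{x_1x_2}\le C_2\sqrt{x_1x_2}\,I_{\{|x|\le C_2\}}\le E+CI_K .
\end{equation}
The second inequality holds because $C_2\sqrt{x_1x_2}\le E$ as soon as $x_1\wedge x_2\le C_2^{-2}$.

{\em Step 4.} Put $N=C_0+2$ and
\[
F^\pm=Q\pm\big(NG+N'\sqrt{x_1x_2}\big).
\]
We have $-C(1+d)\le G\le C(1+d+|x|)$ and $|\nabla G|\le C$. Also $|\partial_iQ|\ge cd$ when $y_i=-d$ is very negative. This gives (a), after a constant is added to $F^+$. Next,
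\[
\partial_iF^-=(2\psi_i/a_i+2\psi_j-Nc_i)\psi_i'-N\chi_i'-\tfrac12N'\sqrt{x_1x_2}.
\]
The first term can be positive only where $d\le C$. There it is bounded and $\sqrt{x_1x_2}\ge c$. So $\partial_iF^-<0$ once $N'$ is large.

In $\op F^-$ the function $\delta_i$ has coefficient $2\psi_j-Nc_i$. This is negative only where $x_j\ge c$, and there $\delta_i\le CR$. Therefore
\[
\op F^-\ge\Delta+2E-C_1R-N'\op\sqrt{x_1x_2},
\]
and \eqref{absorb} gives (b).

In the situation of (c), $\psi_i'(y)=-p_i(y)^{-1}\int_y^{b_i}\beta_i\,dm_i$ for $y\le b_i$. So $\delta_i=0$ there, and $\psi_i'(b_i)=0$ if $b_i$ is finite. The latter gives $\partial_iF^+\ge0$ at $y_i=b_i$. The former gives $\op F^+\le\Delta-2E+C_1R+N'\op\sqrt{x_1x_2}$, and \eqref{absorb} applies again.
\end{proof}

\begin{lem}\label{lem-occ}
Let $F$ be nonincreasing in each coordinate, and let $K\subset\rr^2$ be compact. Suppose that $|\nabla F|\ge c$ on $K$ and that
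\[
\op F\ge|x|-CI_K,\qquad cd^2-C(1+|x|)\le F\le C(1+d)^2,\qquad|\nabla F|\le C(1+d+|x|).
\]
Then for every strategy and all large $t$,
\[
\ex\int_0^t|X|\,I_{\{d\le t^{1/8}\}}\,ds\le Ct/\log t .
\]
The same is true when further species are present, if $d$, $|x|$ and $K$ refer to the first two.
\end{lem}

\begin{proof}
Choose $A\ge1$ with $|F|<A$ on $K$. Define $\Phi$ by $\Phi(0)=0$ and
\[
\Phi'(u)=\begin{cases}\log(t/A)\,e^{N(\max(u,-A)-A)},&u\le A,\\ \log^+(t/u),&u\ge A.\end{cases}
\]
On $K$ we have $\Phi''(F)=N\Phi'(F)$. For a large constant $N$, the second-order term of $\op\Phi(F)$ therefore outweighs $C\Phi'(F)I_K$. The function $\Phi$ is convex on $(-\infty,A]$. Where $F>A$, we have $\Phi''(F)\ge-1/F$ and $|\nabla F|^2\le C(1+|x|^2)F$. Hence
\[
\op\Phi(F)\ge\Phi'(F)|x|-C(1+|x|^2).
\]
Now $\Phi(F)$ is nonincreasing, it is at most $Ct$, and its initial value is at least $-C\log t$. So \eqref{ito} and \eqref{env} give $\ex\int_0^t\Phi'(F)|X|\,ds\le Ct$. On $\{d\le t^{1/8}\}$ we have $F\le\sqrt t$, and thus $\Phi'(F)\ge c\log t$.
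\end{proof}

\begin{prop}\label{prop-rec}
In cases {\rm(I)} and {\rm(II)}, $\ex\int_0^t\pi\,ds\le\rho t+Ct/\log t$ for every strategy and all large $t$.
\end{prop}

\begin{proof}
Put $\ell=1$ in case (I) and $\ell=2$ in case (II). We show that some strategy returns from depth $D$ in mean time $O(D^\ell)$, and that no strategy returns much faster. The cost of restarting at depth $D$ can then be charged to the time spent near that depth, which is small for some $D$.

{\em Step 1.} We claim that, with $C$ independent of $x$,
\begin{equation}\label{recover}
u_r(x)\ge M_r-C(1+d)^\ell .
\end{equation}
By monotonicity we may assume $y\le0$. It suffices to find a strategy that reaches a fixed compact set $K$ at a time $\tau$ with $\ex\tau\le C(1+d)^\ell$. Indeed, It\^o's formula for $e^{-rt}f\cdot X$ gives $\ex\int_0^\tau e^{-rt}\pi\,dt\ge-f\cdot x\ge-C$. At time $\tau$, harvest down to a fixed point $x_K$ lying below $K$. Then
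\[
u_r(x)\ge-C+(1-r\ex\tau)u_r(x_K),
\]
and Proposition \ref{prop-limit} yields \eqref{recover}.

In case (II), \eqref{Delta} and \eqref{amgm} give $a_1a_2>1$. Reflect each $Y_i$ at $b_i$ and apply \eqref{ito} to $F^+$. Lemma \ref{lem-quad}(a),(c) give $|\Delta|\,\ex\tau\le C(1+d)^2$.

In case (I), say with $i=1$, choose $\delta>0$ with $\int_{-\infty}^b(\beta_1-2\delta)\,dm_1>0$. The measure $m_1$ is finite. So we can lower the integrand to a continuous $\phi\le\beta_1-2\delta$ that equals $-|\lambda_2|-3\delta$ near $-\infty$ and has $\int_{-\infty}^b\phi\,dm_1=0$. Let $k$ be given by Lemma \ref{lem-Poisson}(a). For large $L$, define $\varphi\ge0$ on $(-\infty,-L]$ by $\varphi(-L)=0$ and $\varphi'(y)=\max\{-1,(y+L)/L\}$.

Reflect $Y_1$ at $b$ and $Y_2$ at $-L$. The function $F=k(y_1)+\varphi(y_2)$ has zero normal derivative on both barriers, and
\[
\op F\le\phi+\varphi'\beta_1+C/L .
\]
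The right side is at most $-\delta$ if $y_2\le-2L$, and also if $y_1$ is very negative. So it is at most $-\delta$ outside a compact set $K$. Since $0\le F\le C(1+d)$, we obtain $\ex\tau\le C(1+d)$.

{\em Step 2.} From now on fix an arbitrary strategy, and let $D$ be large. Let $\sigma\le\tau$ be bounded stopping times such that $d(Y)\le2D$ on $[\sigma,\tau)$. We claim that
\begin{equation}\label{loop}
\ex\int_\sigma^\tau(\pi-\rho)\,ds\le CD^\ell\,\pr(\sigma<\tau).
\end{equation}
On $\{\sigma<\tau\}$ we have $Y(\tau-)\ge(-2D,-2D)$. On this event, change the strategy from time $\tau$ on: harvest down to $(-2D,-2D)$ and continue nearly optimally for the discount rate $r$. By \eqref{cond} at time $\sigma$ and by \eqref{recover},
\[
M_r\pr(\sigma<\tau)\ge\ex\Big[\int_\sigma^\tau e^{-r(s-\sigma)}\pi\,ds+e^{-r(\tau-\sigma)}(M_r-CD^\ell);\ \sigma<\tau\Big].
\]
As $r\to0$, $M_r(1-e^{-r(\tau-\sigma)})$ converges boundedly to $\rho(\tau-\sigma)$. This gives \eqref{loop}.

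{\em Step 3.} The process $d(Y)$ has no downward jumps. Let $N_D$ be the number of its downcrossings of $[D,2D]$ completed by time $t$. Let $T_D$ be the time it spends in $(D,2D)$ before time $t$. We claim that
\begin{equation}\label{crossing}
D^\ell\,\ex N_D\le C\,\ex T_D .
\end{equation}
After each visit of $d(Y)$ to $[2D,\infty)$, start an \emph{attempt} when $d(Y)$ next equals $3D/2$. Suppose that $Y_j=-3D/2$ at that moment. The attempt \emph{succeeds} when $Y_j$ reaches $-D$. It is abandoned if, before that, $d(Y)\ge2D$ or time $t$ is reached. Attempts do not overlap, and $D<d(Y)<2D$ during each of them. Every downcrossing contains a successful attempt, namely the one that follows its last visit to $[2D,\infty)$.

During an attempt consider
\[
\Theta=y_j+\tfrac54D+k(y_i).
\]
Here $k=0$ in case (I). In case (II), $k=\Gamma_i^{cD}\beta_i$, with $c$ so small that $0\le k\le D/4$. The function $\Theta$ is nondecreasing and has bounded gradient. On $\{y_j\le-D\}$ it satisfies $\Theta\le D/2$ and $\op\Theta\le CD^{1-\ell}$. In case (I) the latter is just $g_j\le\kappa_0$. In case (II) it follows from
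\[
\op\Theta\le(1-\iota_{cD})\beta_i+C/D+Cx_j\le C/D .
\]
Consequently $\op(\Theta^+)^2\le CD^{2-\ell}$ during the attempt. Moreover $\Theta\le0$ at the start and $\Theta\ge D/4$ upon success. Apply \eqref{ito} to $(\Theta^+)^2$ and sum over attempts. This gives $(D/4)^2\,\ex N_D\le CD^{2-\ell}\,\ex T_D$, which is \eqref{crossing}.

{\em Step 4.} Split $[0,t]$ into alternating intervals of two kinds. An interval of the first kind lasts until $d(Y)\ge2D$, and one of the second kind lasts until $d(Y)\le D$. There are at most $N_D+1$ of each. On the first kind use \eqref{loop}. On the second kind use Lemma \ref{lem-face} and $\max(\rho_1,\rho_2)\le\rho$. With \eqref{env} and \eqref{crossing}, we get
\[
\ex\int_0^t(\pi-\rho)\,ds\le Ct/D+CD^\ell(1+\ex N_D)\le Ct/D+CD^2+C\,\ex T_D .
\]
Let $D$ range over the powers of $2$ in $[t^{1/8},t^{1/4}]$. There are at least $c\log t$ of them, and $\sum_DT_D\le t$. So one of them has $\ex T_D\le Ct/\log t$, and this choice completes the proof.
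\end{proof}

\begin{prop}\label{prop-nonrec}
In cases {\rm(III)} and {\rm(IV)}, $\rho=\max(\rho_1,\rho_2)$, and $\ex\int_0^t\pi\,ds\le\rho t+Ct/\log t$ for every strategy and all large $t$.
\end{prop}

\begin{proof}
By Lemma \ref{lem-Poisson}(b), it is enough to prove the inequality with $\max(\rho_1,\rho_2)$ in place of $\rho$.

{\em Case (III).} Here $\rho_1=\rho_2=0$. If $a_1a_2\le1$, enlarge the $a_i$ until their product is $1$, and then slightly further. By \eqref{amgm}, the new $\Delta$ is still positive. So we may assume that $a_1a_2>1$ and $\Delta\ge0$. Lemma \ref{lem-occ} now applies to $F^-$. The second form of Lemma \ref{lem-face}, with $D=t^{1/8}$, gives the result.

{\em Case (IV).} We may assume $\lambda_1\ge\lambda_2$. If $\lambda_2>0$, then (I) would hold for very negative $b$. Hence either $\lambda_2<0$, or $\lambda_2=0<\lambda_1$. Because (I) fails, Lemma \ref{lem-Gamma} applies to $\beta_1$. The function $F_0=-y_2-\Gamma_1\beta_1(y_1)$ satisfies $\op F_0\ge-C_1x_2$ for some $C_1>0$.

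If $\lambda_2=0$, put $F=F_0$. If $\lambda_2<0$, put $F=F_0-\chi(y_2)$, where $\chi=\Gamma_2(C_1x_2)$; note that $0\le\chi'\le C(x_2^c\wedge1)$. In both situations $F$ is nonincreasing, and
\begin{equation}\label{Fbounds}
1\le|\nabla F|\le C,\qquad-C(1+y_2^+)\le F\le C-y_2+C\max(0,-y_1).
\end{equation}
We claim that, for some $c\in(0,1]$,
\begin{equation}\label{Fdrift}
\op F\ge-C\Lambda(F),\qquad\text{where }\Lambda(u)=e^{-u}+e^{-cu}.
\end{equation}
If $\lambda_2=0$, then $\Gamma_1\beta_1$ is bounded by Lemma \ref{lem-Gamma}(b),(c), so $x_2\le Ce^{-F}$. If $\lambda_2<0$, then
\[
-\op F\le\chi'(y_2)(g_2-\gamma_2)\le C(x_2^c\wedge1)\min(x_1,1+x_2).
\]
When $x_1,x_2\ge1$, this is at most $Cx_2\le Ce^{-F}$. Otherwise it is at most $Ce^{-cd}$, and $F\le C(1+d)$. This proves \eqref{Fdrift}.

Define $\Phi$ by $\Phi(-\infty)=0$ and
\[
\Phi'(u)=\exp\Big\{-N\int_u^\infty\Lambda(z)\,dz\Big\}\min\big\{1,(2-u/\sqrt t)^+\big\}.
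\]
Then $0\le\Phi\le C\sqrt t$ and $\Phi''\ge N\Lambda\Phi'-1/\sqrt t$. For a large constant $N$ it follows that $\op\Phi(F)\ge(\Lambda\Phi')(F)-C/\sqrt t$. By \eqref{ito},
\[
\ex\int_0^t(\Lambda\Phi')(F)\,ds\le C\sqrt t .
\]
On $\{d\le D,\ F\ge-\log D\}$ we have $(\Lambda\Phi')(F)\ge e^{-CD}$. Take $D=c\log t$ with $c$ small. Then the expected time in this set is at most $Ct^{3/4}$.

On $\{F<-\log D\}$, \eqref{Fbounds} gives $x_2\ge cD^c$. By \eqref{env}, the expected time there is at most $Ct/D$. Altogether, the expected time in $\{d\le D\}$ is at most $Ct/\log t$, and Lemma \ref{lem-face} finishes the proof.
\end{proof}

\begin{prop}\label{prop-lower}
Let $\lambda_1=\lambda_2=0$.
\begin{itemize}
\item[\rm(a)] If $\Delta<0$, some strategy satisfies $\ex f\cdot Z(t)\ge ct-C$. In particular $\rho>0$.
\item[\rm(b)] If $\Delta=0$ and $a_1a_2>0$, then $rV_r(x)\ge c/\log(1/r)$ for small $r$.
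\end{itemize}
\end{prop}

\begin{proof}
In both parts $a_1a_2>1$, so Lemma \ref{lem-quad}(c) applies. By \eqref{env}, there is $L$ such that $\pr(|X(t)|\le L)\ge1/2$ for all $t$ and all strategies. By Lemma \ref{lem-quad}(a), we may enlarge $K$ so that $|\nabla F^+|^2\ge cF^+$ on $\{|x|\le L\}\setminus K$.

Let $\zeta\ge0$ be smooth and compactly supported on $\rr^2$, with $\zeta=1$ on $K$. Reflect each $Y_i$ at $b_i$, and in addition harvest species $1$ at the per-capita rate $\zeta(Y)$. Then $f\cdot dZ\ge c\,\zeta(Y)\,dt$. The generator $\op^\zeta=\op-\zeta\partial_1$ satisfies
\[
\op^\zeta F^+\le\Delta+C\zeta .
\]

(a) By \eqref{ito}, $0\le C+\Delta t+C\,\ex\int_0^t\zeta\,ds$, which is the claim.

(b) Let $\Phi(u)=\int_0^u\log^+(1/(rz))\,dz$. Then $\Phi''(u)=-1/u$ for $u<1/r$, while $r\Phi(u)=1$ for $u\ge1/r$. Also $0\le\Phi'(F^+)\le\log(1/r)$. Hence
\[
(\op^\zeta-r)\Phi(F^+)\le C\log(1/r)\,\zeta-cI_{\{|x|\le L\}} .
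\]
The initial value of $\Phi(F^+)$ is $O(\log(1/r))$. It\^o's formula for $e^{-rt}\Phi(F^+)$ therefore yields
\[
\frac c{2r}\le C\log(1/r)\Big(1+\ex\int_0^\infty e^{-rt}\zeta\,dt\Big)\le C\log(1/r)\,(1+V_r(x)).\qedhere
\]
\end{proof}

\begin{rem}\label{rem-jump}
In Example \ref{exm} with $\lambda=0$ and $a=2/\log2$, the error $rV_r-\rho$ is of exact order $1/\log(1/r)$.

Now fix $a>2/\log2$. For $\lambda=0$ we have $\rho>0$. Every $\lambda<0$ falls under case (IV) and has $\rho=0$. Thus an arbitrarily small additional mortality removes the whole yield. The same jump occurs for the long-run average value $\sup_Z\liminf_{t\to\infty}t^{-1}\ex f\cdot Z(t)$, by Propositions \ref{prop-nonrec} and \ref{prop-lower}(a) and \eqref{balance}.
\end{rem}

\section{Rate of Convergence: Three or More Species}\label{sec-three}

We now couple a third species to the critical pair of Example \ref{exm}. The coupling depends on a function $w$. We show that one dense set of functions $w$ lets the pair be harvested forever, and that another dense set does not. In this section $d$, $|x|$, $E$, $R$ and compact sets $K$ refer to the first two species only.

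\medskip\noindent{\bf The first two species.}
Let $(\bar g_1,\bar g_2)$ be the growth rates of Example \ref{exm} with $\lambda=0$ and $a=2/\log2$. Keep the notation $\beta_i,\psi_i,\chi_i,\mu_i,c_i,G$ from the proof of Lemma \ref{lem-quad}. Here $a_1=a_2=2$, $b_1=b_2=\infty$ and $\delta_1=\delta_2=0$. Moreover,
\[
\psi_1'=-ae^{x_1}\int_{x_1}^\infty\frac{e^{-z}-e^{-2z}}z\,dz
\]
is a strictly negative smooth function of $x_1\in[0,\infty)$. We extend the covariance to the positive definite matrix
\[
\Sigma=\begin{pmatrix}2&-1&-1\\-1&2&0\\-1&0&2\end{pmatrix}.
\]

\noindent{\bf The third species.}
This species is autonomous, and we design it so that all barriers in $[0,1]$ are equally profitable. Fix a smooth nonincreasing function $\eta$ with $\eta=1$ on $(-\infty,0]$ and $\eta=0$ on $[1,\infty)$. Put $\theta(y)=1-\eta(y-1)$. Let $H$ be a primitive of $e^y+\eta(y+1)$, and set
\[
g_3=\frac{1-H''(y_3)}{H'(y_3)}-x_3\,\theta(y_3).
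\]
This equals $(1-x_3)/(1+x_3)$ for small $x_3$, and $1/x_3-1-x_3$ for large $x_3$. So it is smooth, it meets the requirements of (A), and $\lambda_3=1$.

We have $\op_3H\le1$, with equality for $y\le1$. Also $\pi_3=f_3\op_3e^y$ and $(H-e^y)'=\eta(y+1)$. Therefore
\begin{equation}\label{flat}
\int_{-\infty}^b(\pi_3-f_3)\,dm_3\le-f_3\,p_3(b)\,\eta(b+1)\le0,
\end{equation}
with equality throughout for $b\in[0,1]$. Thus $\rho_3=f_3$.

\medskip\noindent{\bf The coupling.}
Let $\e\in(0,1)$ be small, as specified below. Fix a smooth $w_0\ge0$ that is supported in $[0,4]$, is positive on $[1,3]$, and has $\|w_0\|_{C^1}<\e$. Let
\[
\mathcal W=\big\{w\in C^\infty(\rr):\ w\ge0,\ \ w=w_0\text{ outside }(0,1),\ \ \|w\|_{C^1}<\e\big\}.
\]
In the $C^\infty$ topology, $\mathcal W$ is a nonempty open subset of a complete metric space, and hence a Baire space. For $w\in\mathcal W$ put
\[
W(y)=\int_y^\infty w(z)\,dz,\qquad P=\psi_1(y_1)+\eta(y_1)W(y_3).
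\]
Then $P$ is nonincreasing in each coordinate, and $\partial_1P\le\psi_1'<0$. From here on, $\eta$ without an argument is evaluated at $y_1$, while $w$, $W$ and $\theta$ are evaluated at $y_3$.

Let $\bar\op$ be the generator with growth rates $(\bar g_1,\bar g_2,g_3)$. The model associated with $w$ is
\begin{equation}\label{model}
g=(\bar g_1+v,\ \bar g_2,\ g_3),\qquad v=\frac{\e\theta\eta-\bar\op(\eta W)}{\partial_1P}.
\end{equation}
The function $v$ is smooth and Lipschitz on $\bar S$, and it vanishes for $y_1\ge1$. It satisfies $|v|\le C\e$, with $C$ independent of $w$ and $\e$. So (A) holds, with the same $\kappa_0,\kappa_1$ for all $w$. We write $\rho(w)$ for the limit of $rV_r$ in this model. By Lemma \ref{lem-Poisson}(b), $\rho(w)\ge f_3$.

Since $\op=\bar\op+v\partial_1$, the choice of $v$ means exactly that
\begin{equation}\label{LP}
\op P=\bar\op\psi_1+\e\theta\eta .
\end{equation}
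Thus $P$ takes the place of $\psi_1$. When species $1$ is rare, $P$ receives the extra noise $-w\,dB_3$, and harvesting species $3$ raises $P$ except at zeros of $w$. Accordingly, define
\[
\hat Q=\tfrac12P^2+2P\psi_2+\tfrac12\psi_2^2,\qquad
\hat G=G+\hat c\,\eta W,\quad\text{where }\hat c=c_1-\mu_1/2 .
\]
Put $\nu=2w-w^2$, so that $w\le\nu\le2w$.

\begin{lem}\label{lem-three}
If $\e$ is small enough, then for every $w\in\mathcal W$,
\[
\op\hat Q=-\nu+(P+2\psi_2)\e\theta\eta+O(E),\qquad
\op\hat G\le-\tfrac12E+\hat c\,\e\theta\eta+CR .
\]
\end{lem}

\begin{proof}
The first-order part of $\op\hat Q$ is $(P+2\psi_2)\op P+(2P+\psi_2)\op\psi_2$. Now $P-\psi_1$ is bounded and $\bar\op\psi_i=O(|x|)$. So by \eqref{LP}, this part equals $(P+2\psi_2)\e\theta\eta$, plus the first line of \eqref{LQ} for $\bar g$, plus $O(|x|)$. The last two terms are $O(E)$.

The second-order part is
\[
\tfrac12\nabla P\cdot\Sigma\nabla P+2\nabla P\cdot\Sigma\nabla\psi_2+\tfrac12\nabla\psi_2\cdot\Sigma\nabla\psi_2 .
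\]
The gradients are bounded, and up to $O(E)$ they are $\nabla P=(-2,0,-w)$ and $\nabla\psi_2=(0,-2,0)$. So this part equals $(4-2w+w^2)-8+4+O(E)=-\nu+O(E)$.

Finally, write $\hat G=(G-\hat c\psi_1)+\hat cP$. We have $\partial_1(G-\hat c\psi_1)=\chi_1'+\mu_1\psi_1'/2=O(\sqrt{x_1})$. Hence
\[
\op\hat G=\bar\op G+\hat c\,\e\theta\eta+O(\e\sqrt{x_1}),
\]
with an implied constant independent of $w$ and $\e$. Now use \eqref{LG} and choose $\e$ small.
\end{proof}

We fix such an $\e$. Constants may depend on $w$ in the next two propositions.

\begin{prop}\label{prop-pos}
Suppose that, for some $b\in(0,1)$, we have $w(b)=0$ and $w$ does not vanish identically on $[0,b]$. Then $\rho(w)>f_3$.
\end{prop}

\begin{proof}
Let $\bar\nu>0$ be the mean of $\nu$ over $(-\infty,b]$ with respect to $m_3$. Lemma \ref{lem-Poisson}(a) gives $k\ge0$ with $\op_3k=\nu-\bar\nu$ and $k'(b)=0$. Consider
\[
F=\hat Q+N\hat G+\sqrt{x_1x_2}+k(y_3)\qquad\text{on }\{y_3\le b\}.
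\]
This function is bounded below, and $\partial_3F=0$ at $y_3=b$ because $w(b)=0$. On its domain $\theta=0$. So for large $N$, Lemma \ref{lem-three} and \eqref{absorb} give $\op F\le-\bar\nu+CI_K$.

Reflect $Y_3$ at $b$. Harvest species $1$ at a smooth, compactly supported per-capita rate $\zeta(Y_1,Y_2)$ that equals $1$ on $K$. As in Proposition \ref{prop-lower}(a), we get $\ex Z_1(t)\ge ct-C$.

By the equality in \eqref{flat}, Lemma \ref{lem-Poisson}(a) also applies to $\pi_3-f_3$. Then \eqref{ito} gives
\[
f_3\,\ex Z_3(t)=\ex\int_0^t\pi_3\,ds+O(1)\ge f_3t-C .
\]
Adding the two harvests, we obtain $\rho(w)\ge f_3+cf_1$.
\end{proof}

\begin{prop}\label{prop-null}
Suppose that $\int_0^yw(z)\,dz\le Cw(y)$ for $0<y\le1$. Then $\rho(w)=f_3$.
\end{prop}

\begin{proof}
The idea is that the gain $\nu$ can now be collected only at a cost that grows with the depth.

{\em Step 1.} Define $J$ by $J(-\infty)=0$ and
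\[
J'(y)=\frac{\eta(y-2)}{p_3(y)}\int_{-\infty}^y\nu\,dm_3 .
\]
Then $J'$ is supported in $[0,3]$, and $J$ is bounded and nonnegative. By the hypothesis and the positivity of $w$ on $[1,3]$, we have $0\le J'\le Cw$. Also $\op_3J=\nu$ for $y\le2$, while $\theta=1$ for $y\ge2$. So $\op_3J\ge\nu-C\theta$ everywhere. Since $\eta=1$ for $x_1\le1$, it follows that
\begin{equation}\label{LJ}
\op\big(\eta J(y_3)\big)\ge\nu-C\theta\eta-CE .
\end{equation}

{\em Step 2.} Let $\xi=1+x_3/(1+x_3)$ and
\[
F=\hat Q-N\hat G+\eta J-N'\xi\sqrt{x_1x_2}.
\]
We check the hypotheses of Lemma \ref{lem-occ}. By Lemma \ref{lem-three} and \eqref{LJ}, we can fix $N$ so that
\[
\op(\hat Q-N\hat G+\eta J)\ge2E-CR+(P+2\psi_2-C)\e\theta\eta .
\]
The last term is negative only where $d\le C$, and there it is at least $-CR$. By (A), $\op(\xi\sqrt{x_1x_2})\le\sqrt{x_1x_2}\,(C-c|x|)$. So \eqref{absorb} holds with $\xi\sqrt{x_1x_2}$ on its left side. Thus, for every $N'>0$, there is a compact set $K$ with $\op F\ge|x|-CI_K$.

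The partial derivatives of $\hat Q-N\hat G+\eta J$ with respect to $y_1$, $y_2$ and $y_3$ are, in this order,
\begin{gather*}
(P+2\psi_2-Nc_1)\psi_1'+\big[(P+2\psi_2-N\hat c)W+J\big]\eta'-N\chi_1',\\
(2P+\psi_2-Nc_2)\psi_2'-N\chi_2',\\
\eta\big[J'-(P+2\psi_2-N\hat c)w\big].
\end{gather*}
All three are nonpositive when $d$ is large; for the third we use $J'\le Cw$. Where $d\le C$ they are bounded, and the third vanishes unless $y_3\in[0,4]$. On that region $\sqrt{x_1x_2}\ge c$, and $\xi'\ge c$ on $[0,4]$. So for large $N'$, the function $F$ is nonincreasing in each coordinate and $\partial_1F\le-\sqrt{x_1x_2}$. The growth bounds follow as in Lemma \ref{lem-quad}(a). Lemma \ref{lem-occ} now gives, uniformly over strategies,
\begin{equation}\label{core}
\ex\int_0^t|X|\,I_{\{d\le t^{1/8}\}}\,ds=o(t).
\end{equation}

{\em Step 3.} Put $P_1=P$ and $P_2=\psi_2$. These functions are positive and nonincreasing, with bounded gradients. By \eqref{LP}, $\op P_i\ge\beta_i-Cx_j$ for $\{i,j\}=\{1,2\}$. For $\delta\in(0,1)$, inequality \eqref{ito} applied to $e^{-\delta P_i}$ gives
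\[
\ex\int_0^te^{-\delta P_i}\beta_i\,ds\le\frac1\delta+C\delta t+C\,\ex\int_0^te^{-\delta P_i}X_j\,ds .
\]
On $\{d>t^{1/8}\}$, either $x_j\le e^{-t^{1/8}}$ or $P_i\ge ct^{1/8}$. Together with \eqref{core}, this shows that the last integral is $o(t)$. As $\delta$ is arbitrary, $\ex\int_0^te^{-P_i}\beta_i\,ds=o(t)$.

For each $\e'>0$, the function $e^{-P_i}\beta_i$ is bounded away from zero on $\{x_i\ge\e'\}$. With the moment bound \eqref{env}, we conclude that $\ex\int_0^t(X_1+X_2)\,ds=o(t)$, uniformly over strategies.

Finally, $\pi\le\pi_3+C(x_1+x_2)$. Since species $3$ is autonomous, the proof of \eqref{one} gives $\ex\int_0^t\pi_3\,ds\le f_3t+C\sqrt t$. Hence $\rho(w)\le f_3$.
\end{proof}

\begin{thm}\label{thm3}
Let $n\ge3$, let $f$ be a vector of positive prices, and let $\omega$ be a positive function with $\omega(r)\to0$ as $r\to0$. There is a model satisfying {\rm(A)}, with $g\in C^\infty(\bar S)$, such that
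\[
\limsup_{r\to0}\frac{rV_r(x)-\rho}{\omega(r)}=\infty\qquad\text{for every }x\in S .
\]
For $n=3$, the models \eqref{model} have this property for all $w$ in a dense $G_\delta$ subset of $\mathcal W$.
\end{thm}

\begin{proof}
We may assume $\omega(r)\ge r$. By \eqref{balance} and Proposition \ref{prop-limit}, it is then enough to treat $u_r(x)$ at one fixed $x$. First let $n=3$, and write $u_r^w$ for this value in the model \eqref{model}.

{\em Step 1.} We show that $w\mapsto u_r^w$ is continuous. The drift $g$ depends continuously on $w$ in the supremum norm. Let $Y$ and $\tilde Y$ solve \eqref{log} with the same $U$ and with two such drifts $g$ and $\tilde g$. Both obey \eqref{env}, so Gronwall's inequality gives
\[
\max_i|Y_i(t)-\tilde Y_i(t)|\le\|g-\tilde g\|_\infty\,t\exp\Big\{C\int_0^t\sum_i\Xi_i(s)\,ds\Big\}.
\]
This bound does not involve $U$. The running rewards are dominated by $C(1+\sum_i\Xi_i^2)$, so continuity follows by dominated convergence.

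By Proposition \ref{prop-limit}, $\rho(w)=\inf_{r>0}r(u_r^w+C_x)$, where $C_x$ does not depend on $w$. Hence $\rho(\cdot)$ is upper semicontinuous.

{\em Step 2.} We show that the hypotheses of Propositions \ref{prop-pos} and \ref{prop-null} each hold on a dense subset of $\mathcal W$. Every $w\in\mathcal W$ vanishes to infinite order at $0$. So the functions
\[
w_\delta(y)=w(y)\,\theta(y/\delta),
\]
which vanish on $(-\infty,\delta]$, converge to $w$ in $C^\infty$ as $\delta\to0$.

Add to $w_\delta$ a small nonzero nonnegative bump supported in $(0,\delta)$. The result satisfies the hypothesis of Proposition \ref{prop-pos} with $b=\delta$.

Alternatively, add a small positive multiple of $e^{-1/y-1/(1-y)}I_{(0,1)}(y)$. The result is positive on $(0,1]$ and increasing near $0$. It therefore satisfies the hypothesis of Proposition \ref{prop-null}.

{\em Step 3.} For each integer $k\ge1$, consider the sets
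\[
\{w:\ \rho(w)<f_3+1/k\},\qquad
\{w:\ ru_r^w>f_3+k\,\omega(r)\text{ for some }r<1/k\}.
\]
Both are open by Step 1. The first contains every $w$ with $\rho(w)=f_3$, and the second contains every $w$ with $\rho(w)>f_3$. So both are dense by Step 2. By Baire's theorem, the intersection of all these sets is a dense $G_\delta$. Each of its elements has $\rho(w)=f_3$ and $\limsup_{r\to0}(ru_r^w-f_3)/\omega(r)=\infty$.

{\em Step 4.} For $n>3$, add species with $g_i=1-x_i$, driven by independent Brownian motions. Conditioning on independent noise shows that it does not change the value of a subsystem, so the values add. By Proposition \ref{prop-limit}, each added species contributes at least $-Cr$ to $rV_r-\rho$.
\end{proof}

Theorems \ref{thm1}, \ref{thm2} and \ref{thm3}, with Example \ref{exm}, combine into the main result.

\begin{thm}\label{thm-main}
Consider the problem \eqref{dyn}--\eqref{value} with constant positive prices. Let $\omega$ be a positive function with $\omega(r)\to0$ as $r\to0$. The estimate $rV_r(x)-\rho=O(\omega(r))$, with a constant depending on the model and on $x$, holds for every $n$-species model satisfying {\rm(A)} if and only if one of the following is true:
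\begin{itemize}
\item[\rm(i)] $n=1$ and $\sqrt r=O(\omega(r))$;
\item[\rm(ii)] $n=2$ and $1/\log(1/r)=O(\omega(r))$.
\end{itemize}
\end{thm}

\section{Conclusions and Remarks}\label{sec-end}

Under (A), with one regime and constant prices, the worst-case speed of the vanishing discount limit is determined by the number of species. To approximate $\rho$ within $\e$, a discount rate of order $\e^2$ suffices for one species. For two species a rate $e^{-C/\e}$ suffices, and an exponentially small rate can be necessary. From three species on there is no rule of this kind, even with model-dependent constants.

Several questions remain. The upper bounds use the scale and speed of a one-dimensional diffusion, and we have not extended them to the regime-switching dynamics and state-dependent prices of \cite{SZ}. The slow examples are critical, and we make no claim about the rate for a typical model. The coefficients in Theorem \ref{thm3} are smooth but come from a category argument, and we do not know whether polynomial growth rates can behave in the same way. Finally, the slow examples with two or more species rely on mutualism. It would be of interest to know whether purely competitive communities obey the $\sqrt r$ bound in every dimension.

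\begin{thebibliography}{99}

\bibitem{AH} L.H.R. Alvarez E. and A. Hening, Optimal sustainable harvesting of populations in random environments, {\em Stochastic Process. Appl.} 150 (2022), 678--698.

\bibitem{AS} L.H.R. Alvarez and L.A. Shepp, Optimal harvesting of stochastically fluctuating populations, {\em J. Math. Biol.} 37 (1998), 155--177.

\bibitem{AIM} S. Aspandiiarov, R. Iasnogorodski and M. Menshikov, Passage-time moments for nonnegative stochastic processes and an application to reflected random walks in a quadrant, {\em Ann. Probab.} 24 (1996), 932--960.

\bibitem{Bar} {\em Barrier strategies in discounted and ergodic singular control problems}, preprint, arXiv:2612.36739 (2026).

\bibitem{Bl} D. Blackwell, Discrete dynamic programming, {\em Ann. Math. Statist.} 33 (1962), 719--726.

\bibitem{CCF} A. Calvia, F. Cannerozzi and G. Ferrari, Optimal policy characterization for a class of multi-dimensional ergodic singular stochastic control problems, arXiv:2510.11158.

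\bibitem{FMM} G. Fayolle, V.A. Malyshev and M.V. Menshikov, Random walks in a quarter plane with zero drifts. I: Ergodicity and null recurrence, {\em Ann. Inst. H. Poincar\'e Probab. Statist.} 28 (1992), 179--194.

\bibitem{HN} A. Hening and D.H. Nguyen, Coexistence and extinction for stochastic Kolmogorov systems, {\em Ann. Appl. Probab.} 28 (2018), 1893--1942.

\bibitem{HNUW} A. Hening, D.H. Nguyen, S.C. Ungureanu and T.K. Wong, Asymptotic harvesting of populations in random environments, {\em J. Math. Biol.} 78 (2019), 293--329.

\bibitem{HTPY} A. Hening, K.Q. Tran, T.T. Phan and G. Yin, Harvesting of interacting stochastic populations, {\em J. Math. Biol.} 79 (2019), 533--570.

\bibitem{La} J. Lamperti, Criteria for stochastic processes II: Passage-time moments, {\em J. Math. Anal. Appl.} 7 (1963), 127--145.

\bibitem{LLZ} G. Liang, Z. Liu and M. Zervos, Singular stochastic control problems motivated by the optimal sustainable exploitation of an ecosystem, arXiv:2008.05576.

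\bibitem{NY} D.H. Nguyen and G. Yin, Long-run average sustainable harvesting policies: Near optimality, arXiv:1710.02890.

\bibitem{SSZ} Q. Song, R.H. Stockbridge and C. Zhu, On optimal harvesting problems in random environments, {\em SIAM J. Control Optim.} 49 (2011), 859--889.

\bibitem{SZ} Q. Song and C. Zhu, On singular control problems with state constraints and regime-switching: A viscosity solution approach, arXiv:1208.5757.

\bibitem{VW} S.R.S. Varadhan and R.J. Williams, Brownian motion in a wedge with oblique reflection, {\em Comm. Pure Appl. Math.} 38 (1985), 405--443.

\end{thebibliography}

\end{document}
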